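\documentclass[a4paper,10pt]{article}

\usepackage{amssymb}
\usepackage{amsmath}
\usepackage{amsthm}

\numberwithin{equation}{section}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\theoremstyle{definition}
\newtheorem{definition}{Definition}[section]
\theoremstyle{remark}
\newtheorem{remark}{Remark}[section]

\newcommand{\R}{\mathbb{R}}
\newcommand{\eps}{\varepsilon}
\newcommand{\norm}[1]{\|#1\|}

\title{Whole-sequence convergence and complexity of adjustment methods for Nash-Cournot models with nonconvex costs}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
A descent method for a smooth nonconvex function need not converge, even when its iterates are bounded. We show that this failure cannot occur for the splitting proximal point method in a Nash-Cournot model. For arbitrary Lipschitz marginal costs, the whole sequence converges to a stationary point. No isolatedness, genericity or {\L}ojasiewicz assumption is needed. We also prove convergence of Cournot's sequential best-reply process for arbitrary continuous nonincreasing replies, and of best replies with adjustment costs for arbitrary lower semicontinuous production costs. For $n\geq 2$ firms with bounded capacities, we lower the known iteration bound of the splitting method from $O(\eps^{-2})$ to $O(\eps^{-2+1/(n-1)})$. This exponent is exact for two and for three firms.
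\end{abstract}

\section{Introduction}\label{sec:intro}
In a Nash-Cournot model, several firms choose outputs of one commodity whose price decreases with the total supply. A basic question is whether firms that repeatedly adjust their outputs will settle down. With an affine price and convex costs, the equilibrium is unique and minimizes a strongly convex function. Economies of scale destroy this structure, and the stationary points can then form a complicated continuum.

A global method for piecewise concave costs was given in \cite{Muu2008}. For smooth nonconvex costs, Tran Dinh Quoc and Le Dung Muu \cite{Quoc2011} proposed a splitting proximal point algorithm. They proved that its limit points are stationary and that its smallest step among the first $k$ has length $O(1/\sqrt{k})$. They obtained convergence of the whole sequence under the additional hypothesis that it has finitely many limit points.

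For general smooth functions, some additional hypothesis is unavoidable, since a bounded gradient trajectory can spiral towards a circle of stationary points \cite{Absil2005,Palis1982}. Exact coordinate minimization can fail to converge even for a smooth convex function \cite{Bolte2022}. The usual remedy is the Kurdyka--{\L}ojasiewicz inequality \cite{Attouch2013}. It holds for analytic or semialgebraic data, but not for all smooth data. The rate $O(1/\sqrt{k})$ is also essentially sharp for steepest descent on general unconstrained problems \cite{Cartis2010}. The literature on best replies in aggregative games has a similar gap. It gives termination in finite games, and acyclicity or approach to the set of equilibria in infinite games \cite{Dubey2006,Jensen2010,Kukushkin2004,Kukushkin2015}.

The closest positive result concerns a continuous-time model of phase transitions, $\partial_t u=-f(u)+\int f(u)$. Solutions taking finitely many values converge, by work of Pego \cite{Pego1992} and of Park and Pego \cite{Park2023}. The latter proof uses a gradient inequality near a curve of equilibria. Equations of this kind have a Lyapunov function for every monotone transformation of $f$, an idea found in Andrews and Ball \cite{Andrews1982} and Novick-Cohen and Pego \cite{Novick1991}. A related change of scale is used for singleton congestion games in \cite{Ieong2005}.

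We show that such a family of Lyapunov functions is available for discrete, simultaneous and constrained output adjustments. Some members of the family take the same value at all nearly stationary points close to a given one. This observation yields a general convergence theorem (Theorem \ref{th:main}), which requires neither a gradient inequality nor differentiable costs. It has the following consequences.
\begin{itemize}
\item The splitting proximal point algorithm always converges. A separate argument covers its line-search version (Theorem \ref{th:splitting}).
\item Sequential best replies converge to a Nash equilibrium whenever the replies are continuous and nonincreasing and no firm waits unboundedly long. This includes nonlinear price functions (Theorem \ref{th:reply}).
\item With an affine price and an arbitrarily small quadratic adjustment cost, sequential replies converge for all lower semicontinuous production costs (Theorem \ref{th:adjust}).
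\end{itemize}
Combining the same Lyapunov functions with a counting argument, we prove that the splitting algorithm makes $O(n^2(D/\eps)^{2-1/(n-1)})$ steps of length at least $\eps$, where $D$ bounds the lengths of the strategy intervals (Theorem \ref{th:complexity}). The exponent is attained for $n=2$ and $n=3$. We do not determine the exact exponent for $n\geq4$.

Section \ref{sec:model} recalls the model, and Section \ref{sec:steps} defines the steps that we allow. The general convergence theorem is proved in Section \ref{sec:potentials}. Section \ref{sec:splitting} treats the convergence and complexity of the splitting algorithm, and Section \ref{sec:reply} treats best replies. The last section contains two examples that show the limits of these results.

\section{The model and its potential function}\label{sec:model}
Firm $i\in\{1,\dots,n\}$ chooses an output $x_i$ in a nonempty compact set $C_i\subset\R_+$ and has a lower semicontinuous cost function $h_i:C_i\to\R$. Put $C:=C_1\times\dots\times C_n$. The total output, the price and the profits are
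\begin{equation}\label{eq:model}
\sigma(x):=\sum_{i=1}^n x_i,\qquad p(x):=\alpha-\beta\sigma(x),\qquad f_i(x):=x_ip(x)-h_i(x_i),
\end{equation}
where $\beta>0$. We write $(y,x_{-i})$ for the vector obtained from $x$ by replacing $x_i$ with $y$. A point $x\in C$ is a Nash equilibrium if $f_i(y,x_{-i})\leq f_i(x)$ for all $i$ and all $y\in C_i$.

This is a potential game \cite{Monderer1996}. The gain of a firm from a unilateral deviation equals the decrease of
\begin{equation}\label{eq:gamma}
\gamma(x):=\sum_{i=1}^n\Big[h_i(x_i)+\frac{\beta}{2}x_i^2\Big]+\frac{\beta}{2}\sigma(x)^2-\alpha\sigma(x).
\end{equation}

We call the model \textit{smooth} if each $C_i$ is an interval $[l_i,u_i]$ and each $h_i$ has a Lipschitz derivative with constant $L_h$. In that case,
\begin{equation}\label{eq:g}
\frac{\partial\gamma}{\partial x_i}(x)=g_i(x_i)-p(x),\qquad\text{where}\quad g_i(t):=h_i'(t)+\beta t.
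\end{equation}
Thus firm $i$ wishes to expand when $g_i(x_i)$ is below the price, and to contract when it is above.

Throughout, $\norm{\cdot}$ is the maximum norm. For a sequence $\{x^k\}$ we write $p^k:=p(x^k)$ and $\Delta^k:=x^{k+1}-x^k$.

\section{Stationary points and cautious steps}\label{sec:steps}
To include nonsmooth costs, we allow more general functions $g_i$ than those in \eqref{eq:g}. In this section and the next, the data are the price $p$, compact intervals $[l_i,u_i]$, and functions $g_i:(l_i,u_i)\to\R$. Each $g_i$ is the sum of a nondecreasing function and a function that is continuous on $[l_i,u_i]$. All points considered lie in the product of these intervals.

Using one-sided limits, with the conventions $g_i(l_i-)=-\infty$ and $g_i(u_i+)=+\infty$, define
\begin{equation*}
G_i(t):=\{w\in\R ~|~ g_i(t-)\leq w\leq g_i(t+)\}.
\end{equation*}
The graph of $G_i$ is closed. Let $\mu$ be a common modulus of continuity of the continuous summands. If $t<y<t'$, $w\in G_i(t)$ and $w'\in G_i(t')$, then monotonicity of the other summand gives
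\begin{equation}\label{eq:between}
w-\mu(t'-t)\leq g_i(y)\leq w'+\mu(t'-t).
\end{equation}

\begin{definition}
The \textit{residual} of $x$ is $\rho(x):=\max_i\operatorname{dist}(p(x),G_i(x_i))$. The point $x$ is \textit{stationary} if $\rho(x)=0$.
\end{definition}

In a smooth model, $G_i(t)$ is $g_i(t)$ plus the normal cone of $C_i$ at $t$. Stationarity is then the usual first-order condition for all firms.

\begin{definition}\label{de:cautious}
Consider a step from $x$ to $x^+$ in which at most $m$ coordinates change. Let $I_i$ be the open interval with endpoints $x_i$ and $x_i^+$, and put
\begin{equation}\label{eq:pi}
\pi_i(y):=p(x)-m\beta(y-x_i).
\end{equation}
The step is \textit{cautious} (with parameter $m$) if
\begin{equation}\label{eq:cautious}
(x_i^+-x_i)\big(\pi_i(y)-g_i(y)\big)>0\quad\text{for all $i$ and all } y\in I_i.
\end{equation}
\end{definition}

Here $\pi_i(y)$ is the price that would result if $m$ firms all changed their outputs by $y-x_i$. In a smooth model with $m=1$, condition \eqref{eq:cautious} says that the marginal profit of the moving firm points in the direction of the move along the whole way.

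\section{Transformed potentials and their properties}\label{sec:potentials}
For a bounded nondecreasing function $\theta:\R\to\R$, define
\begin{equation}\label{eq:Phi}
\Phi_\theta(x):=\sum_{i=1}^n\int_{l_i}^{x_i}\theta(g_i(y))\,dy-\int_0^{\sigma(x)}\theta(\alpha-\beta s)\,ds.
\end{equation}
This function is bounded. If the $g_i$ are bounded, we may also take $\theta$ to be the identity, since only its values on a bounded set matter. In a smooth model this choice gives $\gamma$ up to a constant.

\begin{lemma}\label{le:descent}
Every cautious step satisfies
\begin{equation}\label{eq:descent}
\Phi_\theta(x)-\Phi_\theta(x^+)\geq\sum_{i=1}^n\int_{I_i}\big|\theta(\pi_i(y))-\theta(g_i(y))\big|\,dy.
\end{equation}
\end{lemma}

\begin{proof}
The function $\Psi(t):=\int_0^t\theta(p(x)-\beta s)\,ds$ is concave and vanishes at $0$. At most $m$ of the numbers $\Delta_i:=x_i^+-x_i$ are nonzero. Jensen's inequality therefore gives
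\begin{equation*}
\Psi\Big(\sum_i\Delta_i\Big)\geq\frac1m\sum_i\Psi(m\Delta_i)=\sum_i\int_{x_i}^{x_i^+}\theta(\pi_i(y))\,dy.
\end{equation*}
Hence
\begin{equation*}
\Phi_\theta(x)-\Phi_\theta(x^+)\geq\sum_i\int_{x_i}^{x_i^+}\big[\theta(\pi_i(y))-\theta(g_i(y))\big]\,dy.
\end{equation*}
By \eqref{eq:cautious}, each integrand is zero or has the sign of $\Delta_i$. This proves \eqref{eq:descent}.
\end{proof}

The next theorem makes no assumption on the order in which the firms move, and it requires no lower bound on the lengths of their moves.

\begin{theorem}\label{th:main}
Suppose that every step of $\{x^k\}$ is cautious and that $\liminf_{k\to\infty}\rho(x^k)=0$. Then the whole sequence $\{x^k\}$ converges to a stationary point.
\end{theorem}

\begin{proof}
Choose a subsequence with $x^{k_j}\to x^*$ and $\rho(x^{k_j})\to0$, and put $p^*:=p(x^*)$. There are $w_i^j\in G_i(x_i^{k_j})$ with $w_i^j\to p^*$. Since the graphs are closed, $x^*$ is stationary. Denote by $I_i^k$ the interval $I_i$ of step $k$.

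Fix $\delta>0$. Choose a bounded nondecreasing $\theta$ that vanishes on $[p^*-\delta,p^*+\delta]$ and is strictly increasing on $(-\infty,p^*-\delta]$ and on $[p^*+\delta,\infty)$. For all large $j$ and $j'$, inequality \eqref{eq:between} shows that $|g_i-p^*|\leq\delta$ between $x_i^{k_j}$ and $x_i^{k_{j'}}$. The two prices are also within $\delta$ of $p^*$. By \eqref{eq:Phi},
\begin{equation*}
\Phi_\theta(x^{k_j})=\Phi_\theta(x^{k_{j'}}).
\end{equation*}
The sequence $\Phi_\theta(x^k)$ is nonincreasing by Lemma \ref{le:descent}. It is therefore constant from some index $k(\delta)$ on.

For $k\geq k(\delta)$, the right-hand side of \eqref{eq:descent} vanishes. Since $\pi_i(y)\neq g_i(y)$ on $I_i^k$, our choice of $\theta$ forces
\begin{equation}\label{eq:level}
|g_i(y)-p^*|\leq\delta\quad\text{for almost every } y\in I_i^k,\qquad k\geq k(\delta).
\end{equation}

Suppose that $a:=\liminf_k x_i^k<b:=\limsup_k x_i^k$ for some $i$. The intervals $I_i^k$ with $k\geq k(\delta)$ cover $(a,b)$ except for countably many points. As $\delta$ is arbitrary, \eqref{eq:level} gives $g_i=p^*$ almost everywhere on $(a,b)$.

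Now apply Lemma \ref{le:descent} with $\theta(w)=\operatorname{sgn}(w-p^*)$, where $\operatorname{sgn}0=0$. The $i$-th integrand equals $1$ almost everywhere on $I_i^k\cap(a,b)$. Since $\Phi_\theta$ is bounded, the lengths of the sets $I_i^k\cap(a,b)$ have a finite sum. This is impossible, because $x_i^k$ crosses the middle third of $(a,b)$ infinitely often. Thus every coordinate converges, and the limit is $x^*$.
\end{proof}

\section{The splitting algorithm: convergence and complexity}\label{sec:splitting}
In this section the model is smooth, and $L_\gamma:=L_h+(n-1)\beta$. The method of \cite{Quoc2011} keeps the term $\beta x_i^2$ of each firm and linearizes the rest of $\gamma$. In \cite{Quoc2011} the function $h$ enters $\gamma$ with the opposite sign. This is immaterial, because we impose no sign condition on $h$.

\medskip
\noindent\rule{\textwidth}{1pt}

\noindent\textsc{Algorithm 1} (Splitting proximal point algorithm \cite{Quoc2011}).

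\noindent\textbf{Initialization:} Take any $x^0\in C$.

\noindent\textbf{Iteration $k$:} Select $c_k>0$. For each $i$, let $x_i^{k+1}$ minimize
\begin{equation*}
\beta y^2+\big[\beta(\sigma(x^k)-x_i^k)-\alpha+h_i'(x_i^k)\big]y+\frac{1}{2c_k}(y-x_i^k)^2\quad\text{over } y\in C_i.
\end{equation*}
\noindent\rule{\textwidth}{1pt}
\medskip

If $\Pi_i$ denotes the projection onto $C_i$, completing the square gives
\begin{equation}\label{eq:iteration}
x_i^{k+1}=\Pi_i\big(x_i^k+\tau_k[p^k-g_i(x_i^k)]\big),\qquad \frac1{\tau_k}:=\frac1{c_k}+2\beta.
\end{equation}

\begin{lemma}\label{le:step}
Every step of Algorithm 1 satisfies
\begin{equation}\label{eq:residual}
\rho(x^{k+1})\leq\big(L_h+(n+1)\beta+1/\tau_k\big)\norm{\Delta^k}.
\end{equation}
If $c_kL_\gamma\leq1$, then the step is cautious with $m=n$, and
\begin{equation}\label{eq:margin}
|\pi_i(y)-g_i(y)|\geq|x_i^{k+1}-y|/\tau_k\quad\text{for all } y\in I_i^k.
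\end{equation}
\end{lemma}

\begin{proof}
By the optimality condition for the projection,
\begin{equation*}
g_i(x_i^{k+1})+p^k-g_i(x_i^k)-\Delta_i^k/\tau_k\in G_i(x_i^{k+1}).
\end{equation*}
The function $g_i$ is $(L_h+\beta)$-Lipschitz, and $|p^{k+1}-p^k|\leq n\beta\norm{\Delta^k}$. This proves \eqref{eq:residual}.

If $c_kL_\gamma\leq1$, then $L_h+(n+1)\beta\leq1/\tau_k$. Suppose that $\Delta_i^k>0$. Then $p^k-g_i(x_i^k)\geq\Delta_i^k/\tau_k$, so for $y\in I_i^k$,
\begin{equation*}
\pi_i(y)-g_i(y)\geq\frac{\Delta_i^k}{\tau_k}-\big(L_h+(n+1)\beta\big)(y-x_i^k)\geq\frac{x_i^{k+1}-y}{\tau_k}>0.
\end{equation*}
The case $\Delta_i^k<0$ is symmetric.
\end{proof}

A line search can accept steps that are not cautious. To cover it, we adapt the use of regular values and of a gradient inequality in \cite{Pego1992,Park2023}. The inequality is available here only at some iterations, and the Borel--Cantelli lemma shows that this is enough.

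\begin{theorem}\label{th:splitting}
Suppose that the model is smooth and that one of the following conditions holds:
\begin{itemize}
\item[a)] $c_kL_\gamma\leq1$ for all $k$, and $\sum_kc_k=\infty$;
\item[b)] $\inf_kc_k>0$, and there is $a>0$ such that $\gamma(x^{k+1})\leq\gamma(x^k)-a\norm{\Delta^k}^2$ for all $k$.
\end{itemize}
Then the whole sequence generated by Algorithm 1 converges to a stationary point.
\end{theorem}

\begin{proof}
a) Lemma \ref{le:descent} with $\theta$ the identity, together with \eqref{eq:margin}, gives $\sum_k\norm{\Delta^k}^2/\tau_k<\infty$. Since $\sum_k\tau_k=\infty$, we have $\liminf_k\norm{\Delta^k}/\tau_k=0$. By \eqref{eq:residual}, $\rho(x^{k+1})\leq2\norm{\Delta^k}/\tau_k$. Theorem \ref{th:main} applies.

b) Put $\gamma^*:=\lim_k\gamma(x^k)$ and $e_k:=\gamma(x^k)-\gamma^*$. Then
\begin{equation}\label{eq:energy}
a\norm{\Delta^k}^2\leq e_k-e_{k+1}\leq e_k.
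\end{equation}
Thus $\Delta^k\to0$. By \eqref{eq:residual}, the set $\Omega$ of limit points consists of stationary points, and $\gamma=\gamma^*$ on $\Omega$.

\textit{Step 1: the price converges.} Let $P_k$ be the closed interval with endpoints $p^k$ and $p^{k+1}$. For an integer $q\geq2$, put
\begin{equation*}
\mathcal{K}_q:=\{k ~|~ e_{k+1}\leq(1-1/q)e_k\}.
\end{equation*}
Along $\mathcal{K}_q$, the numbers $e_k$ decrease at least geometrically. By \eqref{eq:energy}, the lengths of the $P_k$ with $k\in\mathcal{K}_q$ have a finite sum. By the Borel--Cantelli lemma, almost every $\lambda\in\R$ has the following property:
\begin{itemize}
\item[(i)] for each $q$, we have $\lambda\in P_k$ for only finitely many $k\in\mathcal{K}_q$.
\end{itemize}
A Lipschitz function of one variable maps the set where its derivative is zero or undefined to a null set. So almost every $\lambda$ also has this property:
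\begin{itemize}
\item[(ii)] for each $i$, the derivative $g_i'$ exists and is nonzero at every point of $Z_i:=g_i^{-1}(\lambda)$.
\end{itemize}
Fix $\lambda$ satisfying (i) and (ii). By compactness, each $Z_i$ is finite. Moreover, there is $M$ such that every $t$ with sufficiently small $|g_i(t)-\lambda|$ lies within $M|g_i(t)-\lambda|$ of a point of $Z_i$.

Suppose that $\lambda\in P_k$ for infinitely many $k$, and consider only these $k$. If $x_i^{k+1}$ is an endpoint of $C_i$, set $z_i^k:=x_i^{k+1}$. Otherwise \eqref{eq:iteration} gives $|g_i(x_i^{k+1})-\lambda|=O(\norm{\Delta^k})$, and for large $k$ we let $z_i^k$ be a nearest point of $Z_i$. Then
\begin{equation*}
\norm{x^{k+1}-z^k}=O(\norm{\Delta^k}).
\end{equation*}
The points $z^k$ belong to a finite set, so for large $k$ each of them occurs infinitely often. Hence $z^k\in\Omega$, $\gamma(z^k)=\gamma^*$ and $p(z^k)=\lambda$. For every $i$, either $z_i^k=x_i^{k+1}$ or $g_i(z_i^k)=p(z^k)$. It follows that $\nabla\gamma(z^k)^T(x^{k+1}-z^k)=0$. Since $\nabla\gamma$ is Lipschitz,
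\begin{equation*}
e_{k+1}=\gamma(x^{k+1})-\gamma(z^k)=O(\norm{\Delta^k}^2)=O(e_k-e_{k+1}).
\end{equation*}
All large $k$ under consideration therefore belong to one set $\mathcal{K}_q$, contrary to (i).

We have shown that almost every $\lambda$ lies in only finitely many $P_k$. Hence $p^k$ converges to some $p^*$.

\textit{Step 2: the outputs converge.} Since $\Delta^k\to0$, the projection of $\Omega$ onto the $i$-th axis is an interval $[a_i,b_i]$. Stationarity gives $g_i=p^*$ on $(a_i,b_i)$. Suppose that some of these open intervals are nonempty. Choose $z\in\Omega$ for which
\begin{equation*}
J:=\{i ~|~ a_i<z_i<b_i\}
\end{equation*}
has the largest possible size. Take $r>0$ such that $[z_i-2r,z_i+2r]\subset(a_i,b_i)$ for $i\in J$, and such that $r<b_i-a_i$ whenever $a_i<b_i$. By maximality, any $z'\in\Omega$ with $\norm{z'-z}\leq r$ satisfies $z_i'=z_i$ for all $i\notin J$.

For large $k$ with $\norm{x^k-z}\leq r$, all coordinates in $J$ receive the same increment $\tau_k(p^k-p^*)$. Follow the sequence from iterates tending to $z$ until it first leaves this ball. It does leave, because $J$ is nonempty. A limit $z'\in\Omega$ of the exit points satisfies $\norm{z'-z}=r$. The differences $z_i'-z_i$ have a common value $t$ for $i\in J$, and they vanish for $i\notin J$. But $p(z')=p(z)$, so $t=0$. This contradiction proves convergence.
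\end{proof}

\begin{remark}
Part a) includes the constant rule $c_k=1/L_\gamma$ of \cite{Quoc2011}, and part b) includes its line search. Thus the hypothesis of finitely many limit points in \cite[Theorem 5.1]{Quoc2011} can be deleted. This also holds for unbounded strategy intervals with a bounded level set. Indeed, we can intersect $C$ with a box that contains the level set in its interior, without changing the iterates.
\end{remark}

We now count iterations. The idea is to divide the price axis into bands of width $\eps$. A transformed potential bounds the number of steps in each band, and only a few bands can come close to that bound.

\begin{theorem}\label{th:complexity}
There is an absolute constant $A$ with the following property. Consider a smooth model with $n\geq2$ firms and $u_i-l_i\leq D$ for all $i$. Run Algorithm 1 with a constant parameter $0<c\leq1/L_\gamma$. Then, for every $\eps>0$,
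\begin{equation}\label{eq:complexity}
\#\{k\geq0 ~|~ \norm{x^{k+1}-x^k}\geq\eps\}\leq A\,n^2\Big(\frac{D}{\eps}\Big)^{2-\frac{1}{n-1}}.
\end{equation}
\end{theorem}

\begin{proof}
Multiplying $\alpha$, $\beta$ and all $h_i$ by the constant $\tau_k$, we may assume in \eqref{eq:iteration} that $\tau_k=1$. Then each $g_i$ is $1$-Lipschitz and $n\beta\leq1$. We may assume that $\eps\leq D$. It suffices to count the steps with
\begin{equation}\label{eq:dyadic}
\eps\leq\norm{\Delta^k}<2\eps.
\end{equation}
Indeed, the exponent in \eqref{eq:complexity} is at least $1$, so summing over $\eps,2\eps,4\eps,\dots$ at most doubles the constant.

\textit{Step 1: price bands.} For $\lambda\in\eps\mathbb{Z}$, let $T_\lambda$ be the set of $k$ that satisfy \eqref{eq:dyadic} and $p^k\in[\lambda,\lambda+\eps)$. We consider only those $\lambda$ for which $T_\lambda$ is nonempty. The price ranges over an interval of length at most $n\beta D\leq D$, so there are at most $3D/\eps$ of them. Put
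\begin{equation*}
N_i^\lambda:=\big\{t\in C_i ~\big|~ |g_i(t)-\lambda|\leq5\eps ~\text{ or }~ \min(t-l_i,u_i-t)\leq2\eps\big\}.
\end{equation*}
If $k\in T_\lambda$, then the closed segment from $x_i^k$ to $x_i^{k+1}$ lies in $N_i^\lambda$. Indeed, either $x_i^{k+1}$ is an endpoint of $C_i$, or $|g_i(x_i^k)-p^k|=|\Delta_i^k|<2\eps$.

Call an interval $[j\eps,(j+1)\eps)$ with $j\in\mathbb{Z}$ a \textit{cell}. A cell is \textit{marked} for firm $i$ if it meets $N_i^\lambda$. Let $K_\lambda$ be the number of marked cells, summed over the firms. Each $C_i$ meets at most $3D/\eps$ cells. The first condition in the definition of $N_i^\lambda$ marks a given cell for at most $12$ values of $\lambda$. The second marks at most $6$ cells for each $i$ and $\lambda$. Therefore
\begin{equation}\label{eq:budget}
\sum_\lambda K_\lambda\leq54nD/\eps.
\end{equation}

\textit{Step 2: a first bound for one band.} Fix $\lambda$, and let $\Phi:=\Phi_\theta$ with
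\begin{equation*}
\theta(w):=\max\{-5\eps,\min\{w-\lambda,5\eps\}\}.
\end{equation*}
Then $\Phi(x^k)$ is nonincreasing along the entire sequence, and
\begin{equation}\label{eq:lip}
|\Phi(x)-\Phi(x')|\leq10n\eps\norm{x-x'}.
\end{equation}
Let $k\in T_\lambda$, and choose $i$ with $|\Delta_i^k|\geq\eps$. On $I_i^k$ we have $|\pi_i(y)-\lambda|\leq3\eps$ and $|x_i^{k+1}-y|\leq2\eps$. By \eqref{eq:margin}, the $i$-th integrand in \eqref{eq:descent} is at least $|x_i^{k+1}-y|$. So this step decreases $\Phi$ by at least $\eps^2/2$.

Comparing the first and last such iterates in a cube $Q$ of side $r$, we obtain from \eqref{eq:lip} that
\begin{equation}\label{eq:cube}
\#\{k\in T_\lambda ~|~ x^k\in Q\}\leq1+20nr/\eps.
\end{equation}
In particular,
\begin{equation}\label{eq:first}
\#T_\lambda\leq21nD/\eps.
\end{equation}

\textit{Step 3: a bound for small cubes.} Put
\begin{equation*}
q:=\max\{1,\lfloor1/(24n\beta)\rfloor\},\qquad r:=q\eps.
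\end{equation*}
Call an interval $J=[jr,(j+1)r)$ with $j\in\mathbb{Z}$ a \textit{block}, and let $\widehat{J}$ be its union with its two neighbouring blocks. Let $w_i(J)$ be the number of cells in $\widehat{J}$ that are marked for firm $i$. For a product of blocks $Q=\prod_iJ_i$, put $\widehat{Q}:=\prod_i\widehat{J}_i$ and $w:=\sum_iw_i(J_i)$. We claim that
\begin{equation}\label{eq:local}
\#\{k\in T_\lambda ~|~ x^k\in Q\}\leq42nw.
\end{equation}
Call the indices on the left \textit{counted}. We may assume that there is one, so $w\geq1$. If $w\geq q/2$, the claim follows from \eqref{eq:cube}.

Suppose that $w<q/2$. Then $q>2$, and hence $n\beta r\leq\eps/24$. Let $\bar p\in[\lambda,\lambda+\eps)$ be the price at a counted iterate. For every step that starts in $\widehat{Q}$,
\begin{equation}\label{eq:flatprice}
|\pi_i(y)-\bar p|\leq6n\beta r\leq\eps/4\quad\text{for all } y\in\widehat{J}_i.
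\end{equation}
A \textit{visit} is a maximal run of consecutive indices $k$ with $x^k\in\widehat{Q}$.

We first bound the number of visits that contain a counted index. To get from $Q$ to the outside of $\widehat{Q}$, some firm $i$ must pass over an entire block of $\widehat{J}_i$. The unmarked part of that block has length at least $r-w\eps\geq r/2$. On this part, $|\theta(g_i)|=5\eps$, while $|\theta(\pi_i)|\leq2\eps$ by \eqref{eq:flatprice}. Such an exit therefore decreases $\Phi$ by at least $3\eps r/2$. Since $\Phi$ varies by at most $10n\eps r$ on $Q\cap C$, at most $1+7n\leq8n$ visits contain a counted index.

Next fix one visit, and consider its steps with both endpoints in $\widehat{Q}$. Put
\begin{equation*}
E_i:=\{y\in N_i^\lambda\cap\widehat{J}_i ~|~ |g_i(y)-\bar p|>\eps/4\}.
\end{equation*}
These sets have total measure at most $w\eps$. By \eqref{eq:cautious} and \eqref{eq:flatprice}, firm $i$ can pass over a given point of $E_i$ in only one direction. It therefore passes over almost every point of $E_i$ at most once during the visit.

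In a counted step, some firm has $|\Delta_i^k|\geq\eps$. The points $y\in I_i^k$ with $|x_i^{k+1}-y|>\eps/2$ form an interval of length at least $\eps/2$. They belong to $E_i$, by Step 1, \eqref{eq:margin} and \eqref{eq:flatprice}. Allowing also for the step that leaves $\widehat{Q}$, the visit has at most $2w+1\leq3w$ counted indices. This gives at most $24nw$ in total, and \eqref{eq:local} follows.

\textit{Step 4: summation.} Call a product of blocks \textit{used} if it contains some $x^k$ with $k\in T_\lambda$. Fix $i$ and $J_i$, and choose $j\neq i$. In a used product, each of the other $n-2$ firms has at most $K_\lambda$ possible blocks, since its block contains a marked cell.

Once those blocks are fixed, the condition $p^k\in[\lambda,\lambda+\eps)$ confines $x_j^k$ to an interval of length $\eps/\beta+(n-1)r$. Since $q\geq1/(48n\beta)$, this interval meets at most $50n$ blocks. Thus $J_i$ occurs in at most $50nK_\lambda^{n-2}$ used products. Also $\sum_i\sum_Jw_i(J)=3K_\lambda$. Summing \eqref{eq:local}, we obtain
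\begin{equation}\label{eq:second}
\#T_\lambda\leq6300\,n^2K_\lambda^{n-1}.
\end{equation}
A weighted geometric mean of \eqref{eq:second} and \eqref{eq:first} gives
\begin{equation*}
\#T_\lambda\leq(6300\,n^2)^{\frac1{n-1}}\,K_\lambda\,(21nD/\eps)^{1-\frac1{n-1}}.
\end{equation*}
The first factor is bounded for $n\geq2$. Summing over $\lambda$ and using \eqref{eq:budget} proves the theorem.
\end{proof}

\begin{remark}
Theorem \ref{th:complexity} implies that
\begin{equation*}
\min_{0\leq j<k}\norm{\Delta^j}\leq D\,(An^2/k)^{\frac{n-1}{2n-3}}.
\end{equation*}
By \eqref{eq:residual}, the smallest residual decreases at the same rate. This rate is $O(1/k)$ for two firms and $O(k^{-2/3})$ for three. For every fixed $n$ it is polynomially faster than $O(1/\sqrt{k})$, uniformly over the costs and the price function.
\end{remark}

\section{Best-reply processes and their convergence}\label{sec:reply}
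We now allow arbitrary compact strategy sets and lower semicontinuous costs. At each step, some firms revise their outputs and the others keep theirs. We assume \textit{bounded waiting}: there is $B$ such that every firm revises at least once in any $B$ consecutive steps. The usual cyclic order is an example.

\begin{theorem}\label{th:adjust}
Suppose that at most $m$ firms revise at each step, with bounded waiting. Let $\eta>(m-1)\beta$, and let each revising firm choose any
\begin{equation}\label{eq:adjust}
x_i^{k+1}\in\operatorname*{argmax}_{y\in C_i}\Big\{f_i(y,x_{-i}^k)-\frac{\eta}{2}(y-x_i^k)^2\Big\}.
\end{equation}
Then $\{x^k\}$ converges to a point $x^*\in C$ that satisfies
\begin{equation}\label{eq:limit}
f_i(y,x_{-i}^*)\leq f_i(x^*)+\frac{\eta}{2}(y-x_i^*)^2\quad\text{for all $i$ and all } y\in C_i.
\end{equation}
\end{theorem}

\begin{proof}
Put $\kappa:=\beta+\eta>m\beta$. Problem \eqref{eq:adjust} amounts to minimizing
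\begin{equation*}
h_i(y)+\frac\beta2y^2-p^ky+\frac\kappa2(y-x_i^k)^2
\end{equation*}
over $C_i$. Comparison with $y=x_i^k$ gives
\begin{equation*}
\gamma(x^{k+1})-\gamma(x^k)\leq-\frac\kappa2\sum_i(\Delta_i^k)^2+\frac\beta2\Big(\sum_i\Delta_i^k\Big)^2\leq-\frac{\kappa-m\beta}{2}\norm{\Delta^k}^2.
\end{equation*}
Since $\gamma$ is bounded below, $\Delta^k\to0$.

Let $[l_i,u_i]$ be the convex hull of $C_i$. Let $\psi_i$ be the convex envelope on this interval of the function $h_i(y)+(\beta+\kappa)y^2/2$, $y\in C_i$. Define $g_i(y):=\psi_i'(y+)-\kappa y$. These functions have the form required in Section \ref{sec:steps}.

For a revising firm, $p^k+\kappa x_i^k$ is a subgradient of $\psi_i$ at $x_i^{k+1}$. If $x_i^k<y<x_i^{k+1}$, it follows that
\begin{equation*}
g_i(y)\leq p^k-\kappa(y-x_i^k)<\pi_i(y).
\end{equation*}
Downward moves are symmetric, so every step is cautious. The same subgradient relation says that $p^k-\kappa\Delta_i^k\in G_i(x_i^{k+1})$. Applying it at the latest revision of each firm, and using bounded waiting, we get $\rho(x^k)\to0$.

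Theorem \ref{th:main} now gives convergence. Finally, $f_i$ is upper semicontinuous and is continuous in $x_{-i}$. Passing to the limit in \eqref{eq:adjust} along the revisions of firm $i$ gives \eqref{eq:limit}.
\end{proof}

We turn to exact replies, for which the price need not be affine. Let $S_i$ be the convex hull of the set of possible total outputs of the rivals of firm $i$. For $s\in S_i$, let $R_i(s)\subseteq C_i$ be its set of best replies. We assume that $R_i$ has nonempty values and a closed graph, and that
\begin{equation}\label{eq:monotone}
\min R_i(s)\geq\max R_i(s')\quad\text{whenever } s<s'.
\end{equation}

These assumptions hold for all lower semicontinuous costs under Novshek's condition \cite{Novshek1985} on a $C^2$ price function $P$, namely $P'(\sigma)<0$ and $P'(\sigma)+\sigma P''(\sigma)\leq0$. Indeed, the mixed derivative of $yP(y+s)$ is then negative for $y\geq0$ and $s>0$. The proof below represents monotone replies by an auxiliary affine model, a device taken from \cite{Dubey2006}.

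\begin{theorem}\label{th:reply}
Under these assumptions on the $R_i$, let one firm revise at each step, with bounded waiting. Suppose that it chooses a best reply nearest to its current output. Then:
\begin{itemize}
\item[a)] the sequence converges to a Nash equilibrium if and only if $\Delta^k\to0$;
\item[b)] if every $R_i$ is single-valued, the sequence always converges to a Nash equilibrium.
\end{itemize}
\end{theorem}

\begin{proof}
Let $[l_i,u_i]$ be the convex hull of the range of $R_i$. Since the graph of $R_i$ is closed and $S_i$ is an interval, each $y\in[l_i,u_i]$ lies in the convex hull of some $R_i(s)$. Choose one such value $s=s_i(y)$. By \eqref{eq:monotone}, the function $s_i$ is nonincreasing. We apply Section \ref{sec:potentials} to the auxiliary data
\begin{equation*}
p(x):=-\sigma(x),\qquad g_i(y):=-y-s_i(y).
\end{equation*}
By \eqref{eq:monotone} again,
\begin{equation}\label{eq:graph}
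y\in R_i(s)\quad\Longrightarrow\quad-y-s\in G_i(y).
\end{equation}

Discard the first $B$ steps, so that each output is a best reply to some total. Suppose that firm $i$ revises against the total $s$. If its output belongs to $R_i(s)$, it does not move. Otherwise \eqref{eq:monotone} shows that its output is below $\min R_i(s)$ or above $\max R_i(s)$.

In the first case the firm moves to $\min R_i(s)$. For $y\in I_i^k$, and with $m=1$, we have
\begin{equation}\label{eq:replygap}
\pi_i(y)-g_i(y)=s_i(y)-s>0.
\end{equation}
The second case is symmetric. Thus all steps are cautious.

a) By \eqref{eq:graph}, $p^{k+1}\in G_i(x_i^{k+1})$ after a revision by firm $i$. If $\Delta^k\to0$, bounded waiting gives $\rho(x^k)\to0$, and Theorem \ref{th:main} applies. The limit is a Nash equilibrium because the graphs of the $R_i$ are closed. The converse is immediate.

b) The $R_i$ are now uniformly continuous. Given $\delta>0$, choose $\zeta>0$ such that $|R_i(s)-R_i(s')|\geq\delta$ implies $|s-s'|\geq\zeta$. A move of length at least $2\delta$ contains an interval of length $\delta$ on which $|y-R_i(s)|\geq\delta$, and hence $|s_i(y)-s|\geq\zeta$. Take $\theta$ to be the identity. By Lemma \ref{le:descent} and the identity in \eqref{eq:replygap}, this move decreases $\Phi_\theta$ by at least $\delta\zeta$. There are only finitely many such moves. Hence $\Delta^k\to0$, and part a) applies.
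\end{proof}

\section{Examples}\label{sec:examples}
The first example shows that Theorem \ref{th:complexity} is sharp for two and three firms. The second shows that exact best replies can fail to converge when a reply has a jump.

\medskip
\noindent\textit{Example 1.} For two firms, fix the output of the second and give the first the constant marginal profit $\eps/\tau_k$. The first firm then crosses an interval of length $D$ with $\lfloor D/\eps\rfloor$ steps of length $\eps$.

For three firms, we construct for every integer $N\geq10$ a smooth model on $[0,60]^3$ in which Algorithm 1, with $c=1/L_\gamma$, satisfies
\begin{equation}\label{eq:lower}
\norm{\Delta^k}\geq N^{-2}\quad\text{for all } 0\leq k<N^3.
\end{equation}
With $\eps=N^{-2}$, the first $\eps^{-3/2}$ steps thus all have length at least $\eps$. Firm 1 will swing back and forth, while firms 2 and 3 drift slowly in opposite directions. We first prescribe the iterates and then define the costs.

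Put $\alpha:=30$ and $\beta:=1/N$. Let $\{v^k\}$ be the following periodic sequence. It stays at $1/N$ for $N^2$ steps, and then decreases to $-1/N$ in $2N$ equal steps. It stays there for $N^2$ steps, and then returns to $1/N$ in $2N$ equal steps.

For $0\leq k<N^3$, put $\delta_k:=v^{k+1}-v^k$. Let $d(k)$ be the distance from $k$ to the nearest index $j<N^3$ with $\delta_j\neq0$, and put
\begin{equation*}
b_k:=10\max\{N^{-3},\,N^{-2}(0.9)^{d(k)}\}.
\end{equation*}
Starting from $x^0:=(30,\,1,\,59+1/N)$, define
\begin{equation*}
\Delta_1^k:=-\beta v^k,\qquad\Delta_2^k:=b_k+\tfrac12\delta_k,\qquad\Delta_3^k:=-b_k+\tfrac12\delta_k.
\end{equation*}
Then $x_2^k+x_3^k=60+v^k$. Since $|\delta_k|\leq b_k/10$, we have
\begin{equation}\label{eq:speed}
0.95\,b_k\leq|\Delta_i^k|\leq1.05\,b_k,\qquad i=2,3.
\end{equation}
In particular, $x_2^k$ is strictly increasing and $x_3^k$ is strictly decreasing. If $\delta_k=0$, then $|\Delta_1^k|=N^{-2}$. Otherwise $|\Delta_2^k|\geq N^{-2}$. This proves \eqref{eq:lower}.

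The iterates stay inside the box. Indeed, $v^k$ changes sign under a shift by $N^2+2N$, so $|x_1^k-30|\leq2$. The nonzero $\delta_k$ form at most $N$ runs, and therefore
\begin{equation*}
\sum_{k<N^3}b_k\leq10+10N^{-2}\cdot N(2N+18)\leq50.
\end{equation*}
Firms 2 and 3 each travel at most $52.5$.

Set $h_1(t):=(\alpha-60\beta)t-\beta t^2$. Then $p^k-g_1(x_1^k)=-\beta v^k=\Delta_1^k$. For $i=2,3$, prescribe
\begin{equation*}
g_i(x_i^k):=p^k-\Delta_i^k,\qquad0\leq k<N^3.
\end{equation*}
Interpolate linearly between these points, extend by constants, and put $h_i(t):=\int_0^t(g_i(s)-\beta s)\,ds$.

Since $0.9\leq b_{k+1}/b_k\leq1/0.9$, inequality \eqref{eq:speed} gives $|\Delta_i^{k+1}-\Delta_i^k|\leq|\Delta_i^k|/4$ for $i=2,3$. Also
\begin{equation*}
|p^{k+1}-p^k|=\beta|\Delta_1^k+\delta_k|\leq2N^{-3}\leq|\Delta_i^k|/4.
\end{equation*}
Thus $g_2$ and $g_3$ are $\frac12$-Lipschitz, and $L_h:=1-4\beta\geq\frac12+\beta$ is a Lipschitz constant for all three marginal costs. With $c=1/L_\gamma$ we have $\tau_k=1$, so the prescribed iterates satisfy \eqref{eq:iteration}. All three costs are increasing, and the price is positive on the box.

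The worst case over the models covered by Theorem \ref{th:complexity} therefore has exponent exactly $3/2$ for three firms. Note that $\beta$ depends on $\eps$ in this construction, which is permitted because \eqref{eq:complexity} is uniform in $\beta$. Adding firms with fixed outputs and taking $N$ large shows that, for $n\geq4$, the exponent lies between $3/2$ and $2-1/(n-1)$.

\medskip
\noindent\textit{Example 2.} Let $p(x)=10-\sigma(x)$, $C_1=[0,1]$ and $C_2=C_3=[0,2]$, with costs
\begin{equation*}
h_1(t)=9t-2t^2,\qquad h_2(t)=6t,\qquad h_3(t)=7t.
\end{equation*}
The profit of firm 1 is strictly convex in its own output. Its best reply is $1$ if $x_2+x_3<2$, and $0$ if $x_2+x_3>2$. The other replies are $R_2(s)=(4-s)/2$ and $R_3(s)=(3-s)/2$.

Let the firms revise in the repeating order $2,1,3,1$. Start with $x_1=1$ and $x_3=1+e$, where $0<e<1$. The next four points are
\begin{equation*}
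\big(1,\,1-\tfrac e2,\,1+e\big),\quad\big(0,\,1-\tfrac e2,\,1+e\big),\quad\big(0,\,1-\tfrac e2,\,1+\tfrac e4\big),\quad\big(1,\,1-\tfrac e2,\,1+\tfrac e4\big).
\end{equation*}
The pattern then repeats with $e/4$ in place of $e$. Every reply along this path is unique, yet firm 1 enters and leaves the market forever. Hence Theorem \ref{th:reply}\,b) does not extend to replies with jumps, and Theorem \ref{th:adjust} fails for $m=1$ and $\eta=0$. By Theorem \ref{th:adjust}, every positive adjustment cost restores convergence.

\end{document}
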